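# Superexponential Search Trees for the Dual Approach to Minimizing Maximum Lateness on Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the limits of the dual approach of Lazarev, Pravdivets and Werner to the problem $1|r_j|L_{\max}$. They observed an unexplained split into easy and very hard cases among random instances with Poisson release dates, truncated normal processing times and due dates equal to the release dates plus a constant. We prove that, with high probability and suitable tie-breaking, their branch and bound algorithm needs either $n-1$ branching points or superexponentially many on these instances. The latter number is $(n!)^{1+o(1)}$ if the machine load $\rho$ differs from 1. It is $(n!)^{1/2+o(1)}$ if $\rho=1$, where we obtain an explicit Brownian limit law. The probability of the hard case tends to 1 for $\rho\le1$ and to an explicit constant for $\rho>1$. For $\rho\le1$, every method that builds the schedule from the front and prunes only by dual bounds remains superexponential, even if it knows the optimum and its bound treats $o(n)$ positions jointly. We determine the exponent of the best such method. Finally, the dual of the polynomially solvable problem $1|prec|L_{\max}$ is shown to be strongly NP-hard.

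**Keywords:** single-machine scheduling; maximum lateness; dual problem; branch and bound; average-case lower bound

**MSC:** 90B35; 90C57; 60F17

## 1. Introduction

A single machine has to process the jobs of a set $N=\{1,\ldots,n\}$ without preemption. Job $j$ has a release date $r_j\ge0$, a processing time $p_j>0$ and a due date $d_j$. A schedule is a sequence $\pi=(j_1,\ldots,j_n)$ in which every job starts as early as possible. We write $C_j(\pi)$ for the completion time of job $j$ and $L_j(\pi)=C_j(\pi)-d_j$ for its lateness. The strongly NP-hard problem $1|r_j|L_{\max}$ [1] and its dual problem ask for

$$\mu^*=\min_\pi\max_{l}L_{j_l}(\pi)\qquad\text{and}\qquad\nu^*=\max_{l}\min_\pi L_{j_l}(\pi).\tag{1}$$

It is known that $\nu^*\le\mu^*$ and that the maximum defining $\nu^*$ is attained at $l=n$ [2,3].

Lazarev, Pravdivets and Werner [3] built a branch and bound algorithm on this bound and tested it on the generator of Hall and Posner [4]. For $n=13$, for example, six of their 15 instances needed 12 branching points, one needed 794,567, and three remained unsolved. They left the explanation as an open problem. They also stated that the dual problem stays polynomial under precedence constraints, and asked whether dual problems are easier than the original ones in other settings.

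In this paper, we determine the asymptotic number $T$ of branching points of their algorithm on this generator. We then strengthen the bound so that it takes into account the jobs already sequenced and any $k$ further positions jointly. We determine the least number $U_k$ of prefixes that a method using this bound must extend. The results depend on the load $\rho$, the mean processing time divided by the mean distance between release dates, and are collected in Table 1.

**Table 1.** Results for the random instances of Section 2. The last two columns hold with high probability, up to a factor $1+o(1)$, whenever the respective bound is not tight at the root. Here $1\le k\le(1-\delta)n$ for a fixed $\delta>0$, and $q\in(0,1)$ is given in Theorem 3.

| Load | $\lim\Pr(\nu^*<\mu^*)$ | $\log T$ | $\log U_k$ |
|---|---|---|---|
| $\rho<1$ | $1$ | $n\log n$ | $(n-k)\log\log n$ |
| $\rho=1$ | $1$ | $\frac12n\log n$ | $\frac12(n-k)\log n$ |
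| $\rho>1$ | $1-q$ | $n\log n$ | $(n-k)\log n$ |

At and near $\rho=1$, the nominal load used in [3], we find the limit distribution of $T^{1/n}/\sqrt n$. We also show that precedence constraints make the dual problem in (1) strongly NP-hard in a case where the original problem is polynomial.

In [5], the study of the algorithm was continued by generating instances with many branching points. We know of no earlier asymptotic analysis of its behavior on random instances. For other problems, lower bounds on random instances were given by Chvátal [6] for the knapsack problem and by Frieze and Pegden [7] for the Euclidean traveling salesman problem. In [8], exponential lower bounds were obtained for integer programs with general disjunctions. Our counting argument uses the idea of Knuth [9] of measuring a tree by the probabilities of its random paths. It gives a sharp answer here because, if jobs are drawn in proportion to their lengths, all paths have nearly the same probability on the exponential scale when $\rho=1$. The link between the release date order and random walks is classical in queueing theory [10].

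Section 2 describes the algorithm and the instances. Section 3 treats the strengthened bounds, and Section 4 counts the branching points of the original algorithm. Precedence constraints are the subject of Section 5, and Section 6 concludes.

## 2. The Algorithm and the Random Instances

A sub-problem $(\omega,B)$ is the set of schedules that begin with the prefix $\omega$ and whose next job is not in $B$. Its dual bound is the minimum of $L_{j_n}(\pi)$ over this set. In these terms, Algorithms 2 and 3 of [3] read as follows.

**Algorithm 1:** Branch and bound with the dual bound [3]

1. Start with a list containing $(\emptyset,\emptyset)$.
2. Remove a sub-problem $(\omega,B)$ with the smallest dual bound. Among the unscheduled jobs outside $B$ that can start earliest, let $f$ have the smallest due date. Insert $((\omega,f),\emptyset)$ and, if it is non-empty, $(\omega,B\cup\{f\})$.
3. Record the best complete schedule obtained so far. Discard complete schedules and all sub-problems whose bound is at least the recorded value. If the list is non-empty, go to step 2.

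We denote by $T$ the number of branching points, i.e., of splits into two non-empty sets.

In the random instances, $r_j=X_1+\cdots+X_j$, where the $X_j$ are independent and exponential with rate $\lambda$. The $p_j$ are independent copies of a random variable $p$ and are independent of the $X_j$. We assume that $p\ge p_0$ and $\mathbb E\exp(c_0p^2)<\infty$ for some constants $p_0,c_0>0$. This includes the truncated normal distribution of [3,4]. The load is $\rho=\lambda\,\mathbb Ep$. The due dates are $d_j=r_j+\text{const}$. The constant shifts all lateness values equally, so we take $d_j=r_j$.

Except in Theorem 4, the distributions are fixed and $n\to\infty$. "With high probability" (whp) means with probability tending to 1, and $O_P$, $o_P$ denote orders in probability. Union bounds show that, whp, $p_{\max}=O(\sqrt{\log n})$ and $X_{\max}=O(\log n)$.

Let $p_\pi(i,j)$ be the total length of the jobs from $i$ to $j$ in $\pi$, both included. Then

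$$L_j(\pi)=\max\{r_i+p_\pi(i,j)-r_j:\ i=j\text{ or }i\text{ precedes }j\text{ in }\pi\}.\tag{2}$$

Put $S_j=\sum_{i\le j}(p_i-X_i)$ and, for $1\le i\le j\le n$,

$$w(i,j)=r_i+p_i+\cdots+p_j-r_j=p_i+S_j-S_i,$$

$$F_j=\max_{i\le j}w(i,j),\qquad G_i=\max_{j\ge i}w(i,j).$$

The *critical job* $b$ is the largest index maximizing $F_j$. The following facts are elementary.

**Lemma 1.** *We have $\mu^*=F_b$ and $\nu^*=F_n$. The schedule $(1,\ldots,n)$ is optimal and has the minimum makespan $r_n+F_n$. Every schedule has a job of lateness at least $\mu^*$ in one of the positions $b,\ldots,n$.*

**Proof.** By (2), job $j$ has lateness $F_j$ in $(1,\ldots,n)$. In any schedule, the jobs $i,\ldots,j$ cannot all finish before $r_i+p_i+\cdots+p_j$. Hence the last of the jobs $1,\ldots,j$ finishes no earlier than $r_j+F_j$. Its lateness is at least $F_j$, and its position is at least $j$. It remains to take $j=b$ and $j=n$. □

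Thus these instances are solved by sorting, and all the effort of Algorithm 1 is due to its bound.

We call a position $s\ge b$ *safe* if

$$w(i,j)+p_b<\mu^*\quad\text{whenever }b<i\le s<j.\tag{3}$$

Define $a_n=\log n$ for $\rho<1$, $a_n=\sqrt n$ for $\rho=1$ and $a_n=n$ for $\rho>1$. Let $\Delta=a_n/\log a_n$, so that $p_{\max}\le\Delta$ whp.

**Lemma 2.** *The random instances have the following properties.*

*(a) The ratio $\mu^*/a_n$ is bounded away from $0$ and $\infty$ in probability. Whp, $F_j<\mu^*$ for all $j\ne b$.*

*(b) If $j=j(n)$ and $j/n\to x\in(0,1)$, then $\max\{F_j,G_j\}<\mu^*-3\Delta$ whp.*

*(c) If $\rho\le1$, then $b/n$ has a limit distribution without atoms which gives positive mass to every interval $[0,\delta)$.*

*(d) Let $1\le k=k(n)\le(1-\delta)n$. There are integers $h=n-k-o(n)$ such that the following holds whp. If $b\le n-k$, then $b\le h$ and at least $k+1$ of the positions $h,\ldots,n$ are safe.*

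**Proof.** Distinct pairs $i<j$ involve distinct sets of the variables $X_l$, so their values $w(i,j)$ are almost surely distinct. Hence the maximizing pair is unique once $\mu^*>p_{\max}$, and the second part of (a) follows from the first. We distinguish three cases.

*Case $\rho<1$.* Choose $\beta>0$ with $\mathbb Ee^{\beta(p_1-X_1)}<1$. Markov's inequality and a geometric sum give

$$\Pr(\max\{F_j,G_j\}>y)\le Ce^{-\beta y}\quad\text{for all }j\text{ and }y.\tag{4}$$

Therefore $\mu^*=O(\log n)$ whp. For a small $c'>0$, a given run of $\lfloor c'\log n\rfloor$ gaps $X_l$ consists of values at most $p_0/2$ with probability at least $n^{-1/2}$. Such a run occurs whp, so $\mu^*\ge c\log n$ whp for some $c>0$. This proves (a), and (b) follows from (4).

Next, we have

$$w(i,j)\le F_s+G_{s+1}\quad\text{for }i\le s<j.\tag{5}$$

Fix an integer $z$ and cut the first $z\lfloor n/z\rfloor$ jobs into $z$ equal groups of consecutive jobs. By (4) and (5), the maximum of $w$ over the pairs that do not lie within one group is $O_P(1)$. The maxima within the groups are independent and identically distributed. Each group therefore contains $b$ with probability $1/z+o(1)$. Thus $b/n$ is asymptotically uniform, which gives (c).

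By (4), (5) and Markov's inequality, there are integers $u_n=o(n)$ such that whp at most $u_n$ positions $s\ge b$ are unsafe. Put $h=n-k-u_n$. By (c), the event $h<b\le n-k$ has probability $o(1)$. This proves (d).

*Case $\rho=1$.* By definition,

$$0\le F_j-\Big(S_j-\min_{1\le i\le j}S_i\Big)\le p_{\max}.\tag{6}$$

Let $\sigma^2=\operatorname{Var}p+(\mathbb Ep)^2$. By Donsker's theorem [11], the process $S_{\lceil nx\rceil}/(\sigma\sqrt n)$, $x\in[0,1]$, converges in distribution in the uniform norm to a standard Brownian motion $Y$. Hence, with $F_0=0$, the process $F_{\lceil nx\rceil}/(\sigma\sqrt n)$ converges to $R_x=Y_x-\min_{[0,x]}Y$. This gives (a).

By Lévy's theorem [11], $R$ has the law of $|Y|$. For each fixed $x\in[0,1]$,

$$\max_{[0,x]}R\ne\max_{[x,1]}R\quad\text{almost surely}.\tag{7}$$

Indeed, for $x<1$ the right-hand side has no atoms given the path up to time $x$. For $x=1$, we use that $Y_1$ is almost surely neither the maximum nor the minimum of $Y$.

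By (7), $R_x<\max R$ almost surely, which proves (b) for $F_j$. Reversing the sequences $p_1,\ldots,p_n$ and $X_2,\ldots,X_n$ preserves their law and the value $\mu^*$, and exchanges $G_j$ with $F_{n+1-j}$. This proves (b) for $G_j$.

Applying (7) to rational $x$ shows that $R$ has a unique maximizer, to which $b/n$ converges in distribution. Its law has no atoms by (7), and it charges $[0,\delta)$ because Wiener measure has full support. This gives (c).

For (d), put $h=n-k$. It suffices to consider subsequences on which $h/n$ converges. By (7), the values $\max_{j\le h}F_j$ and $\max_{j>h}F_j$ differ whp by more than $p_{\max}$. If $b\le h$, then $F_j+p_b<\mu^*$ for all $j>h$, so all positions $h,\ldots,n$ are safe.

*Case $\rho>1$.* Let $\alpha=\mathbb Ep-1/\lambda>0$. By the strong law of large numbers, $w(i,j)=\alpha(j-i)+o_P(n)$ uniformly in $i\le j$. This gives (a), (b) and $b=n-o_P(n)$. Hence $w(i,j)=o_P(n)$ uniformly for $i>b$, and whp all positions $s\ge b$ are safe. Thus (d) holds with $h=n-k$. □

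## 3. Dual Bounds of Higher Order

The dual bound looks at one position at a time. A natural improvement is to look at $k$ positions at once, together with the jobs already sequenced. For a prefix $\omega$ with $|\omega|$ jobs, define

$$\nu^{(k)}(\omega)=\max_{K\subseteq\{1,\ldots,n\},\,|K|=k}\ \ \min_{\pi\text{ extends }\omega}\ \ \max_{l\in K\cup\{1,\ldots,|\omega|\}}L_{j_l}(\pi).\tag{8}$$

Then $\nu^{(1)}(\emptyset)=\nu^*$ and $\nu^{(n)}(\emptyset)=\mu^*$. The bound does not decrease when $\omega$ is extended. We ignore the cost of computing it.

Call $\omega$ *open* if $\nu^{(k)}(\omega)<\mu^*$, and let $U_k$ be the number of open prefixes. Consider a method that builds schedules from the front and eliminates a prefix only when its bound (8) is at least the value of a known schedule. It must extend every open prefix, whatever search order and heuristics it uses. Conversely, if an optimal schedule is known, no other prefix has to be extended. So $U_k$ measures the best method of this kind.

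We obtain many open prefixes by moving the critical job to a position that the bound does not inspect. For $s\ge b$, let $\pi^s$ be the schedule obtained from $(1,\ldots,n)$ by moving job $b$ to position $s$. A block of consecutive jobs $\{u,\ldots,v\}$ is called *loose* if

$$r_v-r_u\le\Delta,\qquad G_u<\mu^*-3\Delta,\qquad F_v<\mu^*-3\Delta.$$

**Lemma 3.** *Assume that $p_{\max}\le\Delta$, that $F_j<\mu^*$ for $j\ne b$, and that $s$ is safe. Let $\pi$ arise from $\pi^s$ by arbitrary permutations within disjoint loose blocks containing neither job $b$ nor job $s$. Then $L_j(\pi)<\mu^*$ for all $j\ne b$.*

**Proof.** The blocks occupy consecutive positions in $\pi^s$. Fix $j\ne b$ and consider the term of (2) belonging to a job $i$.

(1) Suppose that neither $i$ nor $j$ lies in a permuted block. Then the term is the same as in $\pi^s$. If $b<i\le s<j$, it equals $w(i,j)+p_b$, which is less than $\mu^*$ by (3). Otherwise $i\le j$ and all jobs counted in the term belong to $\{i,\ldots,j\}$. The term is then at most $w(i,j)\le F_j<\mu^*$.

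(2) Suppose that $i$ or $j$ lies in a permuted block. Let $i'$ be the smallest job in the block of $i$, and $j'$ the largest job in the block of $j$. Here a job outside the permuted blocks counts as its own block. Then $i'\le j'$, and all jobs counted in the term belong to $\{i',\ldots,j'\}\cup\{b\}$. Moreover, $r_i\le r_{i'}+\Delta$ and $r_j\ge r_{j'}-\Delta$. The term is therefore at most

$$w(i',j')+3\Delta\le\min\{G_{i'},F_{j'}\}+3\Delta<\mu^*.\qquad\square$$

Cut $N$ into consecutive blocks of $m=\lfloor\lambda\Delta/2\rfloor$ jobs and ignore the remainder. We have $m\to\infty$ and $m=o(n)$. By the law of large numbers and Lemma 2(b), a block inside $[\varepsilon n,(1-\varepsilon)n]$ is loose with probability $1-o(1)$, uniformly for each fixed $\varepsilon>0$. Markov's inequality and Stirling's formula now give

$$\text{all but }o_P(n)\text{ jobs lie in loose blocks},\qquad\log m!=(1+o(1))\,m\log a_n.\tag{9}$$

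**Theorem 1.** *Consider the random instances of Section 2, and let $1\le k=k(n)\le(1-\delta)n$ for a fixed $\delta>0$. If $b>n-k$, then $U_k=0$. On the event $b\le n-k$,*

$$\log U_k=(1+o_P(1))\,(n-k)\log a_n.$$

*For $\rho\le1$, the probability of this event is bounded away from zero, and it tends to $1$ if $k=o(n)$.*

**Proof.** If $b>n-k$, take the last $k$ positions as $K$. Lemma 1 gives $\nu^{(k)}(\emptyset)=\mu^*$, so $U_k=0$. The statements on probabilities follow from Lemma 2(c). Now let $b\le n-k$.

*Lower bound.* Take $h$ from Lemma 2(d). List the jobs of $\{1,\ldots,h\}\setminus\{b\}$ in increasing order, and permute them within the loose blocks contained in $\{1,\ldots,h-1\}\setminus\{b\}$. If there are $g$ such blocks, we obtain $(m!)^g$ prefixes of length $h-1$.

Let $\omega$ be one of them and let $|K|=k$. Whp there are $k+1$ safe positions $s\ge h$, so one of them is outside $K$. By Lemma 3, $\omega$ extends to a schedule in which every position other than this $s$ has lateness less than $\mu^*$. Since $K$ was arbitrary, $\omega$ is open. By (9), $gm=n-k-o_P(n)$, and the lower bound follows.

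*Upper bound.* An open prefix has fewer than $n-k$ jobs, since otherwise $K$ can cover all remaining positions. All its jobs have lateness less than $\mu^*$. So if $i$ precedes $j$ in it, then $r_i<C_j<r_j+\mu^*$.

Fix the job set of the prefix, for which there are at most $2^n$ choices. At each step, the next job is released within $\mu^*$ of the earliest unused job of this set. Hence $U_k\le2^nQ^{n-k}$, where $Q$ is the largest number of release dates in an interval of length $\mu^*$. By Chernoff's bound, whp any $l\ge C\log n$ consecutive gaps sum to at least $l/(2\lambda)$. Thus $Q=O_P(\mu^*+\log n)=O_P(a_n)$, which gives the upper bound. □

**Remark 1.** Adding the inverse bound of [3], the largest possible minimum lateness of the unscheduled jobs, does not change Theorem 1. Consider any extension of $\omega$. If some unscheduled job starts at its release date, its lateness is at most $p_{\max}$. Otherwise there is no idle time after $\omega$, and the unscheduled job released last has lateness at most $\nu^{(1)}(\omega)$. Since $p_{\max}<\mu^*$ whp, the inverse bound eliminates no open prefix.

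One may also branch from both ends. In a *two-ended tree of order $k$*, a node is the set of schedules with a given prefix and a given suffix. A node is branched by choosing one of the two ends in any way and creating a child for every job that can be added there. A node may be discarded only if each of its schedules has a job of lateness at least $\mu^*$ in the prefix, in the suffix, or in the first or last $k$ free positions. All leaves are discarded nodes or complete schedules.

**Theorem 2.** *For the random instances with $\rho\le1$ and for $k=o(n)$, every two-ended tree of order $k$ has at least*

$$\exp\big((1-o_P(1))\min\{b,n-b\}\log a_n\big)$$

*leaves. Here $\min\{b,n-b\}/n$ is bounded away from zero in probability.*

**Proof.** The last statement follows from Lemma 2(c). Position $b$ is safe, because (3) is vacuous for it. Apply Lemma 3 with $s=b$ and all loose blocks not containing $b$. This gives a family of schedules in which only position $b$ can have lateness $\mu^*$ or more.

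A leaf containing a member of the family must therefore fix all positions up to $b-k$, or all positions from $b+k$ on. By (9), each of these ranges contains at least $g=(\min\{b,n-b\}-o_P(n))/m$ loose blocks. So a leaf contains at most a fraction $(m!)^{-g}$ of the family, and there are at least $(m!)^g$ leaves. □

## 4. The Number of Branching Points

We return to Algorithm 1, whose bound ignores the lateness of the prefix. Let $A(D)$ be the number of schedules with makespan at most $D$.

**Lemma 4.** *For every tie-breaking rule and every $D<r_n+\mu^*$,*

$$A(D)/n-1\le T\le n^2A(r_n+\mu^*).$$

**Proof.** Job $n$ has the largest release date, so moving it to the end of a schedule does not increase the makespan. This map is at most $n$-to-one. Hence at least $A(D)/n$ schedules have a last job of lateness less than $\mu^*$. No sub-problem containing such a schedule is discarded by its bound. The algorithm must therefore separate all these schedules from each other, which takes at least $A(D)/n-1$ splits.

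Until an optimal schedule is recorded, the list contains a sub-problem with bound at most $\mu^*$. Afterwards all larger bounds are discarded. Thus every sub-problem that is split has bound at most $\mu^*$ and contains a schedule with makespan at most $r_n+\mu^*$. Each schedule lies in at most $n^2$ sub-problems that are split. □

For $D\ge r_n+\nu^*$, put

$$\tau=D-\sum_{j\in N}p_j,\qquad t_l(\pi)=\tau+p_{j_1}+\cdots+p_{j_{l-1}},\qquad W(t)=\sum_{j:\,r_j\le t}p_j-(t-\tau).$$

**Lemma 5.** *With $\pi$ ranging over the schedules with makespan at most $D$, we have*

$$\sum_\pi\prod_{l=1}^n\frac{p_{j_l}}{W(t_l(\pi))}=1.$$

*Consequently,*

$$\min_\pi\prod_{l}W(t_l(\pi))\ \le\ A(D)\prod_jp_j\ \le\ \max_\pi\prod_{l}W(t_l(\pi)).\tag{10}$$

**Proof.** A schedule has makespan at most $D$ if and only if $r_{j_l}\le t_l(\pi)$ for all $l$. By Lemma 1, $(1,\ldots,n)$ is such a schedule.

Run the machine from time $\tau$ without idle time. At each step, draw a released unprocessed job with probability proportional to its length. Such a job always exists. Otherwise the processed jobs would be exactly the released ones, say $1,\ldots,l-1$, and $(1,\ldots,n)$ would violate the condition $r_l\le t_l$.

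At a decision time $t$, the candidates have total length $W(t)$, whichever jobs were drawn before. The summands are therefore the probabilities of all possible outcomes. The product of the numerators does not depend on $\pi$, which gives (10). □

Let $D=r_n+\mu^*-y$ with $y\le\mu^*-\nu^*$, and let $\pi$ have makespan at most $D$. Denote by $i$ the number of jobs released by time $t_l=t_l(\pi)$. Then $i\ge l$, and exactly $i-l+1$ jobs are waiting. Since $\tau=\mu^*-y-S_n$, we get

$$W(t_l)=\mu^*-y+S_i-S_n-(t_l-r_i),\qquad W(t_l)\ge(i-l+1)p_0.\tag{11}$$

Here $t_l-r_i\ge0$, and $t_l-r_i\le X_{\max}$ if $i<n$.

**Theorem 3.** *Consider Algorithm 1 on the random instances of Section 2.*

*(a) If $\nu^*=\mu^*$ and ties are broken in favor of the longest prefix, then $T=n-1$.*

*(b) The probability that $\nu^*=\mu^*$ tends to $0$ for $\rho\le1$. For $\rho>1$, it tends to the unique root $q\in(0,1)$ of $1-q=\mathbb Ee^{-\lambda qp}$.*

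*(c) If $\rho\ne1$, then $\log T=(1+o_P(1))\,n\log n$ on the event $\nu^*<\mu^*$, for every tie-breaking rule.*

**Proof.** (a) All sub-problems have bound at least $\mu^*$, with equality for those containing $(1,\ldots,n)$. The algorithm reaches this schedule after $n-1$ splits and then discards the whole list.

(b) By Lemma 1, the event is $b=n$. For $\rho\le1$, apply Lemma 2(c). For $\rho>1$, write $F_j=S_j+\max_{i\le j}(p_i-S_i)$. Since $p_i-S_i\to-\infty$ almost surely, whp this maximum is the same for all $j\ge n/2$. Whp we also have $F_j<F_n$ and $S_j<S_n$ for all $j<n/2$. Reversing the increments gives

$$\Pr(b=n)=\Pr(S_n\ge S_j\text{ for }1\le j\le n)+o(1)\to\Pr(S_l\ge0\text{ for all }l\ge1).$$

The limit is the probability that a busy period of the $M/G/1$ queue never ends. The jobs of a busy period form a Galton–Watson process whose offspring generating function is $z\mapsto\mathbb Ee^{-\lambda(1-z)p}$ [12]. Its mean is $\rho>1$, and its survival probability is $q$.

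(c) Clearly $T\le n!$. If $\omega$ is open for $k=1$, then it has at most $n-2$ jobs, and $(\omega,\emptyset)$ is generated and split. So $T\ge U_1$, and Theorem 1 settles the case $\rho>1$.

Let $\rho<1$ and take $y=\mu^*-\nu^*>0$ in (11). If $i-l\ge(n-l)/2$, then $W(t_l)\ge p_0(n-l)/2$. Otherwise $n-i>(n-l)/2$, and the strong law of large numbers gives

$$W(t_l)\ge S_i-S_n-X_{\max}\ge(1/\lambda-\mathbb Ep)(n-l)/2-o_P(n).$$

Both estimates are uniform in $\pi$ and $l$. Since also $W(t_l)\ge p_0$, we obtain $\sum_l\log W(t_l)\ge(1-o_P(1))\,n\log n$. As $\sum_j\log p_j=O_P(n)$, the claim follows from (10) and Lemma 4. □

The parameters in [3] give $\rho=1$ apart from the effect of truncation. We therefore allow the load to vary near 1.

**Theorem 4.** *Let $\sigma^2=\operatorname{Var}p+(\mathbb Ep)^2$ and $\gamma=\exp(\mathbb E\log p)$. Let the rate $\lambda=\lambda_n$ of the random instances satisfy $\sqrt n\,(\mathbb Ep-1/\lambda_n)\to\theta\sigma$ for some real $\theta$. Then, for every tie-breaking rule,*

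$$\frac{T^{1/n}}{\sqrt n}\ \longrightarrow\ \frac\sigma\gamma\,\exp\int_0^1\log(M-Y_x)\,dx\quad\text{in distribution}.$$

*Here $Y$ is a Brownian motion with drift $\theta$ and unit variance, and $M=\max_{0\le x\le x'\le1}(Y_{x'}-Y_x)$. The limit is almost surely positive and finite. In particular, $\log T=\frac12n\log n+O_P(n)$.*

**Proof.** Put $V_l=\mu^*+S_l-S_n$. By Donsker's theorem and (6), we have the joint convergence

$$\frac{S_{\lceil nx\rceil}}{\sigma\sqrt n}\to Y_x,\qquad\frac{V_{\lceil nx\rceil}}{\sigma\sqrt n}\to M+Y_x-Y_1,\qquad\frac{\mu^*-\nu^*}{\sigma\sqrt n}\to\min_x(M+Y_x-Y_1).\tag{12}$$

For $\theta=0$, the last limit equals $\max R-R_1$ and is almost surely positive by (7). By the Cameron–Martin theorem [11], a constant drift does not change the null events on $[0,1]$, so this holds for every $\theta$.

Take any $y=o_P(\sqrt n)$ and $D=r_n+\mu^*-y$. Whp $y\le\mu^*-\nu^*$, so (10) and (11) apply. All estimates below are uniform in $\pi$ and $l$.

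The equality in (11) gives $W(t_l)=O_P(\sqrt n)$. The inequality then gives $i-l=O_P(\sqrt n)$. Since the limit process $Y$ is continuous, $S_i-S_l=o_P(\sqrt n)$. For $i<n$, we conclude that

$$W(t_l)=V_l+o_P(\sqrt n)=(1+o_P(1))V_l,$$

where the last step uses the positivity of the minimum in (12).

The case $i=n$ occurs for only $O_P(\sqrt n)$ indices $l$. For these, both $\log W(t_l)$ and $\log V_l$ are $O_P(\log n)$. Hence (10) and the law of large numbers for $\log p_j$ yield

$$\frac1n\log A(D)=\frac1n\sum_{l=1}^n\log V_l-\log\gamma+o_P(1).\tag{13}$$

By Lemma 4 with $y=1$ and $y=0$, the same expansion holds for $\frac1n\log T$.

The map $f\mapsto\int_0^1\log f$ is continuous in the uniform norm at positive continuous functions. Thus (12) and (13) give the claimed limit with $M+Y_x-Y_1$ in place of $M-Y_x$. Finally, the process $Y_1-Y_{1-x}$ has the same law as $Y$ and the same value of $M$. This substitution gives the stated form. □

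**Remark 2.** Theorem 4 remains true if each due date is changed by at most $\eta=o_P(\sqrt n)$, for example to $d_j=r_j+cp_j$. All lateness values then change by at most $\eta$. The proof of Lemma 4 gives the same inequalities with $y=2\eta+1$ and $y=-2\eta$, and (13) covers both values.

## 5. The Dual Problem under Precedence Constraints

Now let $\pi$ in (1) range over the sequences that respect a precedence graph, and write $\nu_l=\min_\pi L_{j_l}(\pi)$. The procedure sketched in [3] for this case computes $\nu_n$. This is still a lower bound on $\mu^*$, but it need not equal $\nu^*=\max_l\nu_l$.

The original problem $1|prec|L_{\max}$ is solvable in $O(n^2)$ time [13]. We show that its dual is harder, unless P = NP. The use of vertex jobs and edge jobs is classical [14]. We add a chain that determines the position at which the maximum is attained.

**Theorem 5.** *For the problem $1|prec|L_{\max}$, deciding whether $\nu^*$ is at most a given number is strongly NP-complete. This holds even if $p_j\in\{1,2\}$ and all due dates but one are zero.*

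**Proof.** One feasible sequence for each position forms a certificate, so the problem is in NP.

We reduce from CLIQUE. Given a graph and an integer $c\ge2$ not exceeding its number of vertices, put $k=c+\binom c2$. Create a job of length 2 for each vertex. For each edge, create a job of length 1 which must follow its two vertex jobs. Add a separate chain of $k+1$ jobs of length 2, and call its last job $z$. The due date of $z$ is the total length of all jobs, and all other due dates are zero.

Job $z$ can occupy every position $l>k$, so $\nu_l\le0$ for these positions. It cannot occupy a position $l\le k$. The lateness at such a position is therefore the total length of the first $l$ jobs. It follows that

$$\nu^*=\nu_k=2k-x,$$

where $x$ is the largest possible number of edge jobs among the first $k$ jobs.

A clique of size $c$ gives $x\ge\binom c2$. Conversely, if $x\ge\binom c2$, then at most $c$ vertices span at least $\binom c2$ edges, so they form a clique of size $c$. Hence $\nu^*\le2k-\binom c2$ if and only if such a clique exists. □

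## 6. Conclusions

On the random instances considered, the behavior of the dual branch and bound algorithm is decided by whether the last job is critical. If it is, $n-1$ branching points suffice. If it is not, the tree is superexponential with high probability. At load 1, even the normalized quantity $T^{1/n}/\sqrt n$ remains random in the limit, so two hard instances of the same size typically differ by an exponential factor. This accounts for both features reported in [3]: the split into two classes and the wide spread within the hard class. The results are asymptotic and concern the algorithm and the generator as published. They do not predict the individual counts for $n\le20$.

For $\rho\le1$, the superexponential growth survives optimal upper bounds, any search order, the inverse bound and dual bounds on $o(n)$ positions. It also holds for the two-ended trees of Theorem 2. Our lower bounds do not cover dominance rules or bounds based on subsets of jobs, such as the one of Carlier [15], which is exact on these instances. It remains open whether $U_k$ satisfies a limit law like that of Theorem 4.
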